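# Sharp discount thresholds for the smoothness of the value function in constrained continuous-time models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smoothness of the value function of a discounted concave problem in continuous time when constraints bind along optimal paths. We assume a compact technology, $C^2$ data with a negative definite Hessian in the control, linearly independent binding constraints, and optimal paths that stay in a compact subset of the interior of the domain. Smoothness is governed by one number $\mu$, the fastest rate of decay of the price bubbles generated by the binding constraints. Under a long-run strict complementarity condition, the value function is differentiable on that subset if and only if the discount rate $\delta$ exceeds $\mu$. For $\mu<\delta\le2\mu$ the supremum of the Hölder exponents of its gradient is $\delta/\mu-1$. For strongly concave objectives the gradient is Lipschitz if and only if $\delta>2\mu$. The positive statements need no complementarity. If at most one constraint binds at a time, then $\mu\le0$ and no asymptotic condition is needed. In contrast, a growth model with two shared capacities has a robust kink, and all nearby optimal paths reach the set of kinks in finite time.

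## 1. Introduction

This paper asks how smooth the value function of a concave infinite-horizon problem is when constraints bind along the optimal path. Under the regularity conditions listed below, the answer is obtained by comparing the discount rate with a single exponent.

For interior paths, differentiability is the envelope theorem of Benveniste and Scheinkman [1]. Rincón-Zapatero and Santos [2], following their discrete-time work [3], replaced interiority by three requirements. The state must stay inside its domain, the binding constraints must be linearly independent, and an asymptotic condition, numbered (10) in [2], must exclude explosive derivatives. They showed by example that the first two are needed. The third involves the unknown value function, and they gave no example in which its failure produces a kink. They removed it for non-stationary paths in one dimension, by an argument that does not extend to higher dimensions.

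Three questions remain. Is an asymptotic condition really needed? If so, which one? And how regular are the gradient and the policy function when it holds?

We answer them for a constant discount rate $\delta$, a compact technology, and $C^2$ data with a negative definite Hessian in the control. These hypotheses on the data are stronger than those of [2]. We keep linear independence, and we work on a compact set $K$, interior to the domain of the value function $V$, which optimal paths do not leave.

A *bubble* is a solution of the adjoint equations in which the objective has been deleted and the multipliers of the binding constraints may have either sign. Let $\mu$ be the fastest exponential rate at which bubbles decay along optimal paths in $K$. Under a strict complementarity condition on the long-run dynamics, Theorems 3.1 and 3.2 give the following classification.

| Discount rate | Value function on $K$ |
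|---|---|
| $\delta\le\mu$ | $V$ has a kink |
| $\mu<\delta\le 2\mu$ | $V$ is differentiable, and the supremum of the Hölder exponents of $DV$ is $\delta/\mu-1$ |
| $\delta>2\mu$ | $DV$ is Lipschitz |

The regularity asserted in the last two rows holds without complementarity. If the objective is strongly concave and $\delta>2\mu$, then $V$ is also twice differentiable wherever the optimal path is strictly complementary at almost all times (Theorem 3.3).

The exponent can often be read from the technology. It is nonpositive if at most one constraint binds at a time, in any dimension. It is also nonpositive in multisector models where each investment good draws on one capacity. In these cases $DV$ is Lipschitz for every discount rate. At a stationary point, $\mu$ is the largest real part of the roots of a matrix pencil. For a two-good Leontief technology we find $\mu=1/2$, and all three regimes occur. This example contradicts Corollary 3.2 and Remark 3.2 of [2], and it shows that patience can destroy differentiability.

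Let us indicate the closest other work. Goebel [4] treats finite horizons with a smooth terminal payoff. Second-order theory for infinite horizons was developed, mainly for interior paths, by Santos [5,6] and Gota and Montrucchio [7]. Bardi and Capuzzo-Dolcetta [8] obtain Hölder continuity and semiconcavity of $V$ by comparing $\delta$ with a Lipschitz constant of the dynamics; see Harder and Peitz [9] for worst-case sharpness of such Hölder bounds. Our sufficiency proof adapts that comparison method. The difference is that $\mu$ counts only the expansion that no control can offset while the constraints remain binding, and it gives the exact order for the given problem.

We borrow the basic Hamiltonian identities from Rockafellar [10] and Rockafellar and Wolenski [11], and the language of bubbles from [3] and Santos and Woodford [12]. The pencil is the controllability test of Hautus [13]. The role of sign changes was suggested by Brammer's theorem on positive controls [14], and the Leontief example by Jorgenson's dual stability theorem [15].

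Section 2 presents the problem, and Section 3 the main results. Section 4 describes all dual variables. Section 5 contains the examples and Section 6 some final comments. Two technical proofs are given in the Appendix.

## 2. The dynamic optimization problem

### 2.1. Continuous-time optimization

Fix $\delta>0$ and let

$$V(x_0)=\sup\int_0^\infty e^{-\delta t}\ell(x(t),\dot x(t))\,dt \tag{1}$$

over absolutely continuous paths with $x(0)=x_0$ and $(x(t),\dot x(t))\in\Omega$ a.e. Such paths are called feasible.

**(A1)** $X\subset\mathbb R^n$ is compact and convex, $g^1,\dots,g^m$ are concave and continuous on $X\times\mathbb R^n$, and $\Omega=\{(x,u)\in X\times\mathbb R^n: g(x,u)\ge0\}$ is nonempty and compact.

**(A2)** $\ell:\Omega\to\mathbb R$ is concave and continuous.

By the usual weak compactness argument, the set $\mathcal D=\{V>-\infty\}$ is compact and convex, and an optimal path exists from each of its points. Moreover, $V$ is concave, upper semicontinuous, and bounded on $\mathcal D$. We write $\partial V$ for the superdifferential and $\Gamma=\{(x,q):q\in\partial V(x)\}$ for its graph. A *kink* is a point of $\operatorname{int}\mathcal D$ at which $V$ is not differentiable.

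### 2.2. Regularity conditions

Subscripts $1$ and $2$ denote derivatives in $x$ and $u$. For $z=(x,u)\in\Omega$ let $\sigma(z)=\{i:g^i(z)=0\}$. We call $z$ *regular* if:

- $x\in\operatorname{int}X$, and $\ell$ and $g$ are $C^2$ near $z$;
- $D_{22}\ell(z)$ is negative definite;
- the vectors $D_2g^i(z)$, $i\in\sigma(z)$, are linearly independent.

Let $K\subset\operatorname{int}\mathcal D$ be nonempty and compact. It may be a stationary point, the closure of an orbit, or a whole region.

**(IS)** From every $x\in K$ there is an optimal path that remains in $K$.

**(LI)** For $x\in K$ and $q\in\partial V(x)$, the function $u\mapsto\ell(x,u)+q\cdot u$ attains its maximum over $\{u:(x,u)\in\Omega\}$ at some $u$ with $(x,u)$ regular.

Condition (LI) holds if every point of $\Omega$ over $K$ is regular. The weaker form allows for Inada conditions. Assumptions (A1), (A2), (IS) and (LI) are maintained throughout. Positive constants $c,C$ may change from line to line and are uniform over $K$.

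The first-order conditions along a path $z=(x,\dot x)$ are

$$(\delta q-\dot q,\,-q)=D\ell(z)+\sum_i\lambda_iDg^i(z),\qquad \lambda\ge0,\qquad \lambda\cdot g(z)=0. \tag{2}$$

Let $\Gamma_K=\{(x,q)\in\Gamma:x\in K\}$, a compact set. The following lemma is proved in the Appendix.

**Lemma 2.1.** *On a neighborhood $O$ of $\Gamma_K$, the maximizer $u(x,q)$ in (LI) is unique and $(x,u(x,q))$ is regular. The maximizer and its multiplier $\lambda(x,q)$ are Lipschitz, and they are $C^1$ near any point where $\lambda_i+g^i>0$ for all $i$. Thus (2) defines a Lipschitz differential equation for $(x,q)$ in $O$. Moreover:*

*(a) A solution in $O$ that meets $\Gamma$ lies in $\Gamma$. Its $x$-component is an initial segment of every optimal path from its starting point.*

*(b) A solution that starts in $\Gamma_K$ remains in $\Gamma_K$ for all $t\ge0$.*

Hence each $x\in K$ has a unique optimal path, and the policy $P(x)=u(x,q)$ does not depend on $q\in\partial V(x)$. By compactness of $\Gamma_K$, the pair $z_x(t)=(x(t),\dot x(t))$ is continuous in $(t,x)$ and uniformly Lipschitz in $t$.

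The graph $Z$ of $P$ is a compact set of regular points. So there is $\varepsilon_0>0$ such that, for $z\in Z$, the vectors $D_2g^i(z')$ with $g^i(z)\le\varepsilon_0$ are uniformly independent for $|z'-z|\le\varepsilon_0$.

Let $K_\infty$ be the closure of the set of limit points, as $t\to\infty$, of optimal paths in $K$. It is compact, and optimal paths do not leave it. The next two conditions are assumed only where stated.

**(SC)** There is $c>0$ such that each $x\in K_\infty$ has a supergradient whose multiplier path satisfies, for all $i$ and $t\ge1$,

$$\lambda_i(t)\ge c\min\big\{1,\ \operatorname{dist}\big(t,\{s\ge0:g^i(z_x(s))>0\}\big)\big\}.$$

**(ND)** The full Hessian $D^2\ell(z)$ is negative definite for $z\in Z$.

The distance to the empty set is $+\infty$. At a stationary point, (SC) follows from ordinary strict complementarity. In general it lets constraints switch on and off, provided their multipliers vanish no faster than linearly at the switching times.

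### 2.3. The bubble exponent

A *bubble* along an optimal path $z=z_x$, on an interval of time, is an absolutely continuous function $\zeta$ for which there is a measurable $\nu$ with

$$-(\dot\zeta,\zeta)=\sum_i\nu_iDg^i(z),\qquad \nu_i(t)=0\ \text{ if } g^i(z(t))>0. \tag{3}$$

There is no sign restriction on $\nu$. By independence, $|\nu|+|\dot\zeta|\le C|\zeta|$. So a nonzero bubble never vanishes, and bubbles form a vector space of dimension at most $n$. Set

$$a(T,x)=\max\{|\zeta(0)|:\ \zeta\text{ a bubble along }z_x\text{ on }[0,T],\ |\zeta(T)|\le1\}.$$

Then $a(T,x)\le e^{CT}$ and $a(T+S,x)\le a(T,x)\,a(S,x(T))$. By subadditivity we may define

$$\mu=\mu(K)=\lim_{T\to\infty}\frac1T\log\sup_{x\in K}a(T,x)\ \in[-\infty,\infty). \tag{4}$$

The objective and the discount rate enter (4) only through the optimal paths.

If $\Phi$ is the fundamental matrix of [2], then $\zeta(0)=\Phi(T)\zeta(T)$, so $a(T,x)\le\|\Phi(T)\|$. The gap can be large, because a bubble must always lie in the span of the binding $D_2g^i$. For instance, one instant at which no constraint binds destroys every bubble.

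## 3. Results

### 3.1. Mathematical preliminaries

Let $z=(x,\dot x)$ be a feasible path of regular points, and let $(q,\lambda)$ satisfy (2). For another feasible path $w=(y,\dot y)$ write $\xi=y-x$ and $h=w-z=(\xi,\dot\xi)$. Concavity gives

$$Dg^i(z)h\ge g^i(w)\ge0\qquad\text{for } i\in\sigma(z). \tag{5}$$

Therefore

$$\Delta:=\big[\ell(z)+D\ell(z)h-\ell(w)\big]+\sum_i\lambda_iDg^i(z)h$$

is a sum of nonnegative terms. Differentiating $e^{-\delta t}q\cdot\xi$ and using (2), we obtain

$$\int_0^Te^{-\delta t}\big(\ell(w)-\ell(z)\big)dt=q(0)\cdot\xi(0)-e^{-\delta T}q(T)\cdot\xi(T)-\int_0^Te^{-\delta t}\Delta\,dt. \tag{6}$$

If both paths are optimal and $q(t)\in\partial V(x(t))$, then $d(t):=V(x(t))+q(t)\cdot\xi(t)-V(y(t))\ge0$ satisfies

$$d(0)=\int_0^Te^{-\delta t}\Delta\,dt+e^{-\delta T}d(T). \tag{7}$$

Similarly, for a bubble $\zeta$ and any Lipschitz $\xi$,

$$\frac{d}{dt}\,\zeta\cdot\xi=-\sum_i\nu_iDg^i(z)(\xi,\dot\xi). \tag{8}$$

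Fix $r_0>0$ such that the closed $2r_0$-neighborhood of $K$ lies in $\operatorname{int}\mathcal D$; then $V$ is Lipschitz there. For $r\le r_0$ let

$$\omega(r)=\max\{2V(x)-V(x+\xi)-V(x-\xi):\ x\in K,\ |\xi|\le r\}.$$

For $\alpha\in(0,1]$, we say that $V$ is *$C^{1,\alpha}$ at $K$* if it is differentiable at each $x\in K$ and

$$|q'-DV(x)|\le C|x'-x|^\alpha\qquad\text{for } x\in K,\ |x'-x|\le r_0/2,\ q'\in\partial V(x').$$

**Lemma 3.1.** *For $(x,q)\in\Gamma_K$ and $|\xi|\le r_0$,*

$$0\le V(x)+q\cdot\xi-V(x+\xi)\le\omega(|\xi|). \tag{9}$$

*If $V$ is differentiable at all points of $K$, then $\omega(r)=o(r)$. Furthermore, $V$ is $C^{1,\alpha}$ at $K$ if and only if $\omega(r)=O(r^{1+\alpha})$.*

**Proof.** Call the middle term of (9) $E(\xi)$. It is nonnegative, and $E(\xi)+E(-\xi)$ is the second difference of $V$. This gives (9).

The function $r^{-1}\max_{|\xi|\le r}(E(\xi)+E(-\xi))$ is continuous in $x$ and, by concavity of $V$, nondecreasing in $r$. So Dini's theorem gives the second claim.

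Finally, let $q'\in\partial V(x+\xi)$, $r=|\xi|\le r_0/2$ and $|e|=1$. The supergradient inequalities give $E(\xi)\le(q-q')\cdot\xi$ and $r(q-q')\cdot e\le E(\xi+re)\le\omega(2r)$. These prove the two directions of the last claim. □

**Lemma 3.2.** *The multiplier of a bubble has a continuous version, and*

$$|\nu(t)-\nu(s)|\le C|t-s|\,|\zeta(t)|\qquad\text{for }|t-s|\le1. \tag{10}$$

*Moreover, $\mu(K)=\mu(K_\infty)$.*

**Proof.** For $s$ close to $t$, every index in $\sigma(z(s))\cup\sigma(z(t))$ satisfies $g^i(z(t))\le\varepsilon_0$. For almost all such $s,t$,

$$D_2g(z(t))^\top(\nu(t)-\nu(s))=\zeta(s)-\zeta(t)+\big(D_2g(z(s))-D_2g(z(t))\big)^\top\nu(s).$$

Uniform independence and the Lipschitz continuity of $z$ give (10). For the remaining $s$ use $|\nu|\le C|\zeta|$ and Gronwall's inequality. The continuous version of $\nu_i$ vanishes on the open set where $g^i(z(t))>0$.

By (10) and the Arzelà–Ascoli theorem, bounded sequences of bubbles along convergent paths have subsequences converging to bubbles. Thus $a(T,\cdot)$ is upper semicontinuous.

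Let $\gamma'>\gamma>\mu(K_\infty)$. There is $T$ with $a(T,\cdot)<e^{\gamma T}$ on $K_\infty$, hence on a neighborhood of $K_\infty$ in $K$. Every optimal path eventually stays in this neighborhood. So each $x\in K$ has an integer $k\ge1$ with $a(kT,x)<e^{\gamma'kT}$. By semicontinuity and compactness, $k$ can be chosen bounded. Concatenating such intervals gives $a(t,x)\le Ce^{\gamma't}$ for all $t$ and $x$. Hence $\mu(K)\le\mu(K_\infty)$, and the reverse inequality is clear. □

The next lemma gives the meaning of $\mu$ in terms of quantities. A perturbation of the initial state can be continued, with the binding constraints kept binding to first order, at any growth rate above $\mu$. The proof is in the Appendix.

**Lemma 3.3.** *Let $\gamma>\mu$. There are $T,C>0$ and $\varepsilon\in(0,\varepsilon_0]$ with the following property. For every $x\in K$ and $\xi_0\in\mathbb R^n$ there is a Lipschitz $\xi$ on $[0,T]$ such that $h=(\xi,\dot\xi)$ satisfies*

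$$\xi(0)=\xi_0,\qquad\|h\|_\infty\le C|\xi_0|,\qquad|\xi(T)|\le e^{\gamma T}|\xi_0|,$$

*and $Dg^i(z_x(t))h(t)=0$ for almost all $t$ with $g^i(z_x(t))\le\varepsilon$.*

### 3.2. Differentiability and the modulus of the gradient

**Theorem 3.1.** *Let $\alpha\in(0,1]$ and $\delta>(1+\alpha)\mu$. Then $V$ is $C^{1,\alpha}$ at $K$, and $P$ is $\alpha$-Hölder on $K$. In particular, $V$ is differentiable at every point of $K$ if $\delta>\mu$.*

**Proof.** Choose $\gamma>\max\{\mu,0\}$ with $(1+\alpha)\gamma<\delta$. Take $T,\varepsilon,h$ from Lemma 3.3 for a given $x\in K$ and a small $\xi_0$, and write $z=z_x$.

By uniform independence there is $k$ on $[0,T]$, with $k(0)=0$ and $\|(k,\dot k)\|_\infty\le C$, such that $Dg^i(z)(k,\dot k)=1$ whenever $g^i(z)\le\varepsilon$. Indeed, solve these equations for the $\dot k$ of least norm and integrate the resulting linear differential equation. Define

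$$y^\pm=x\pm\xi+b|\xi_0|^2k,\qquad w^\pm=(y^\pm,\dot y^\pm).$$

If $b|\xi_0|\le1$, then $|w^\pm-z|\le C|\xi_0|$ with $C$ independent of $b$. For $g^i(z)\le\varepsilon$, Taylor's formula then gives

$$g^i(w^\pm)\ge g^i(z)+b|\xi_0|^2-C|\xi_0|^2.$$

Fix $b$ so large that the right side is nonnegative. For $|\xi_0|\le r_1$, with $r_1$ small and independent of $x$, the other constraints remain slack and $y^\pm$ stays in $X$. So both paths are feasible on $[0,T]$.

The first-order terms in $h$ cancel, so $\ell(w^+)+\ell(w^-)\ge2\ell(z)-C|\xi_0|^2$. Since $V$ is Lipschitz near $K$,

$$V(y^\pm(T))\ge V(x(T)\pm\xi(T))-C|\xi_0|^2.$$

The principle of optimality, with equality along $z$, now yields

$$\omega(r)\le Cr^2+e^{-\delta T}\omega(e^{\gamma T}r),\qquad r\le r_1.$$

For $\psi(r)=\omega(r)/r^{1+\alpha}$ this gives $\psi(r)\le C+e^{((1+\alpha)\gamma-\delta)T}\psi(e^{\gamma T}r)$. The exponential factor is below one, and $\psi$ is bounded on $[r_1,e^{\gamma T}r_1]$. By iteration, $\psi$ is bounded on $(0,r_1]$. Lemma 3.1 gives the assertion on $V$, and $P(x)=u(x,DV(x))$ gives the assertion on $P$. □

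### 3.3. Necessity of the thresholds

We first bound the divergence of optimal paths in the strongly concave case.

**Lemma 3.4.** *Assume (ND), and let $V$ be $C^{1,1}$ at $K$. There is $\kappa<\delta/2$ such that any optimal paths $x(\cdot)$ from $K$ and $y(\cdot)$ from $\mathcal D$ satisfy*

$$|y(t)-x(t)|\le Ce^{\kappa t}|y(0)-x(0)|.$$

**Proof.** By (ND), the bracket in $\Delta$ is at least $c|h|^2$ for small $h$. It is convex in $h$ and $\Omega$ is bounded, so $\Delta\ge c|h|^2$ for all $w\in\Omega$. By (9) and the boundedness of $V$ on $\mathcal D$, we also have $d(t)\le C|\xi(t)|^2$.

Then (7) gives $\dot d=\delta d-\Delta\le(\delta-c')d$ for some $c'>0$. It also gives $d(t)\ge c\int_t^{t+1}|h|^2\ge c|\xi(t)|^2$. Take $\kappa=(\delta-c')/2$. □

**Theorem 3.2.** *Assume (SC).*

*(i) $V$ is differentiable at every point of $K$ if and only if $\delta>\mu$.*

*(ii) If $V$ is $C^{1,\alpha}$ at $K$, then $\delta\ge(1+\alpha)\mu$.*

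*(iii) If (ND) also holds, then $V$ is $C^{1,1}$ at $K$ if and only if $\delta>2\mu$.*

**Proof.** Sufficiency is Theorem 3.1. For necessity, Lemma 3.2 allows us to bound bubbles along paths in $K_\infty$ only. Let $x\in K_\infty$, take $q,\lambda$ from (SC), and let $\zeta\ne0$ be a bubble along $z_x$ on $[0,S]$. Put $\eta(t)=e^{\delta t}\zeta(t)$. The constants below do not depend on $x$, $\zeta$ or $S$.

*Step 1: a basic inequality.* The multiplier $\nu_i$ vanishes wherever constraint $i$ is slack. So (10), the bound $|\nu|\le C|\zeta|$ and (SC) give

$$|\nu_i(t)|\le C\lambda_i(t)|\zeta(t)|,\qquad1\le t\le S-1.$$

Let $[t,t+T]\subset[1,S-1]$ and $0<r\le r_0$. Let $y$ be an optimal path that starts at time $t$ from $x(t)+r\zeta(t)/|\zeta(t)|$. By (5) and (8),

$$\Big|\frac{d}{ds}\,\zeta\cdot\xi\Big|\le C|\zeta|\sum_i\lambda_iDg^i(z)h\le C|\zeta|\,\Delta.$$

By (7) and (9), $\int_t^{t+T}e^{-\delta(s-t)}\Delta\,ds\le\omega(r)$. Integrating and multiplying by $e^{\delta t}$, we get

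$$r|\eta(t)|\le e^{-\delta T}|\eta(t+T)|\,|\xi(t+T)|+C\omega(r)\max_{[t,t+T]}|\eta|. \tag{11}$$

In particular,

$$|\eta(t)|\le\theta\max_{[t,t+T]}|\eta|,\qquad\theta=\theta(r,T):=\frac{e^{-\delta T}\operatorname{diam}X+C\omega(r)}{r}. \tag{12}$$

*Step 2: iteration.* We use a device familiar from the theory of exponential dichotomies [16]. Suppose $\theta<1$ and $S>T+2$. Start from $t_0=1$. While $t_k\le S-1-T$, use (12) to choose $t_{k+1}\in(t_k,t_k+T]$ with $|\eta(t_{k+1})|\ge\theta^{-1}|\eta(t_k)|$.

Since $\eta$ is bounded and does not vanish, the construction stops at some $k$. Then $t_k>S-1-T$, so $k\ge(S-2-T)/T$. Gronwall's inequality on $[0,1]$ and $[t_k,S]$ gives

$$|\zeta(0)|\le C_{r,T}\,\theta^{S/T}e^{\delta S}|\zeta(S)|.$$

Letting $S\to\infty$, we conclude that

$$\mu\le\delta+T^{-1}\log\theta(r,T)\qquad\text{whenever }\theta(r,T)<1. \tag{13}$$

*Step 3: conclusions.* In case (i), $\omega(r)=o(r)$ by Lemma 3.1. Choosing $r$ small and then $T$ large makes $\theta<1$. Hence $\mu<\delta$.

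In case (ii), take $r=e^{-\delta T/(1+\alpha)}$. Then $\theta\le Ce^{-\delta T\alpha/(1+\alpha)}$, and (13) gives $\mu\le\delta/(1+\alpha)$ as $T\to\infty$.

In case (iii), insert $|\xi(t+T)|\le Ce^{\kappa T}r$ and $\omega(r)\le Cr^2$ in (11). Divide by $r$ and let $r\to0$. This gives $|\zeta(t)|\le Ce^{\kappa T}|\zeta(t+T)|$. With $t=1$ and $T=S-2$ we obtain $\mu\le\kappa<\delta/2$. □

### 3.4. Second derivatives

We call $V$ twice differentiable at $x$ if there is a matrix $Q(x)$ with

$$q'=DV(x)+Q(x)(x'-x)+o(|x'-x|)\qquad\text{uniformly in }q'\in\partial V(x').$$

**Theorem 3.3.** *Assume (ND) and $\delta>2\mu$. Let $K'$ be the set of $x\in K$ such that $\lambda_i(t)+g^i(z_x(t))>0$ for all $i$ and almost all $t$. Then $V$ is twice differentiable at each point of $K'$, and $Q$ is continuous on $K'$.*

**Proof.** By Theorem 3.1, $V$ is $C^{1,1}$ at $K$, so Lemma 3.4 applies. Let $x\in K'$. The vector field of Lemma 2.1 is Lipschitz, and it is $C^1$ near $(x(t),q(t))$ for almost all $t$. Its linearization along the path has bounded coefficients and takes the form

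$$(\delta\eta-\dot\eta,\,-\eta)=H(t)h+\sum_i\tilde\nu_iDg^i(z),\qquad h=(\xi,\dot\xi). \tag{14}$$

Here $H=D^2\ell+\sum_i\lambda_iD^2g^i$ is negative definite. Also, $\tilde\nu_i=0$ for slack constraints and $Dg^i(z)h=0$ for binding ones. Call a solution *admissible* if it is $O(e^{\kappa t})$.

An admissible solution is determined by $\xi(0)$. Indeed, (14) gives

$$\frac{d}{dt}\big(e^{-\delta t}\eta\cdot\xi\big)=-e^{-\delta t}h\cdot Hh.$$

If $\xi(0)=0$, then $e^{-\delta t}\eta\cdot\xi$ vanishes at $0$ and at $\infty$, because $2\kappa<\delta$. Hence $h=0$. Then $e^{-\delta t}\eta$ is a bubble, so $|\eta(0)|\le Ca(t,x)e^{(\kappa-\delta)t}$. This tends to zero because $\mu+\kappa<\delta$.

Now let $(x+r_k\xi_k,\,q+r_k\eta_k)\in\Gamma$, with $r_k\downarrow0$ and $\xi_k\to\xi_0$. The $\eta_k$ are bounded by the $C^{1,1}$ estimate. On any bounded time interval and for large $k$, the solutions of (2) from these points stay in $O$, hence in $\Gamma$, and they are optimal.

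Their difference quotients with respect to $(x(t),q(t))$ are locally equi-Lipschitz. By dominated convergence, every subsequential limit solves (14). By Lemma 3.4 and the $C^{1,1}$ estimate, the limit satisfies

$$|\xi(t)|+|\eta(t)|\le Ce^{\kappa t}|\xi_0|. \tag{15}$$

So each $\xi_0$ has exactly one admissible solution, its initial value $\eta(0)=Q(x)\xi_0$ is linear in $\xi_0$, and $\eta_k\to Q(x)\xi_0$. This proves twice differentiability.

If $x_k\to x$ in $K'$, the coefficients of the linearized equations converge boundedly and almost everywhere. The bound (15) is uniform, so limits of admissible solutions are admissible. Uniqueness gives $Q(x_k)\to Q(x)$. □

### 3.5. One binding constraint

**Theorem 3.4.** *Suppose that at most one constraint binds at $(x,P(x))$ for each $x\in K_\infty$. Then $\mu\le0$. Hence, whatever the discount rate, $V$ is $C^{1,1}$ at $K$ and $P$ is Lipschitz on $K$.*

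**Proof.** Let $\zeta\neq0$ be a bubble on $[0,T]$ along a path in $K_\infty$. Its multiplier $\nu$ is continuous, never zero, and has only one nonzero coordinate at each time. It therefore stays on one open half-axis. Changing the sign of $\zeta$ if necessary, we may assume $\nu\ge0$.

Take any feasible path $y$ from $x(0)-r_0\zeta(0)/|\zeta(0)|$. By (5) and (8), $\zeta\cdot\xi$ is nonincreasing. Thus $r_0|\zeta(0)|\le|\zeta(T)|\operatorname{diam}X$, and $a(T,\cdot)$ is bounded on $K_\infty$ uniformly in $T$. Apply Lemma 3.2 and Theorem 3.1. □

For $n=1$ the hypothesis follows from (LI). In general, the proof shows that only bubbles whose multipliers take both signs can decay to zero.

### 3.6. Stationary points

Let $z^*=(x^*,0)\in\Omega$ and $\sigma=\sigma(z^*)$. Call $\rho\in\mathbb C$ a *root* at $x^*$ if the rows of

$$D_1g_\sigma(z^*)+\rho\,D_2g_\sigma(z^*) \tag{16}$$

are linearly dependent.

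**Corollary 3.1.** *If $K_\infty$ is a finite set of stationary points, then $\mu$ is the largest real part of the roots at these points, or $-\infty$ if there are none.*

**Proof.** At $x^*$, eliminating $\nu$ from (3) gives $\dot\zeta=-G\zeta$ with $G$ constant. The bubbles are the solutions that stay in the range of $D_2g_\sigma^\top$. Their initial values form the largest $G$-invariant subspace $W$ of that range, and $a(T,x^*)=\|e^{TG}|_W\|$.

An eigenvalue $\rho$ of $G|_W$ corresponds to a nonzero complex solution of (3) with $\nu=e^{-\rho t}\nu_0$. By (3), this means $(D_1g_\sigma+\rho D_2g_\sigma)^\top\nu_0=0$. Apply Lemma 3.2. □

This yields an exact condition on the technology alone.

**Corollary 3.2.** *Let $x^*\in\operatorname{int}\mathcal D$ and $(x^*,0)\in\Omega$. Suppose that $g$ is $C^2$ near, and the binding $D_2g^i$ are independent at, every point of $\Omega$ over $x^*$. Consider all $C^2$ objectives with negative definite Hessian for which $x^*$ is an optimal stationary point. Then $V$ is differentiable at $x^*$ for all of them if and only if every root has real part below $\delta$.*

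**Proof.** Sufficiency follows from Theorem 3.1 with $K=\{x^*\}$. For necessity take

$$\ell(z)=-\sum_{i\in\sigma}Dg^i(z^*)(z-z^*)-|z-z^*|^2.$$

The constant path satisfies (2) with $q=0$ and $\lambda_i=1$ for $i\in\sigma$. By (6) it is optimal and $0\in\partial V(x^*)$. So (SC) holds, and Theorem 3.2(i) applies. □

## 4. Duality theory

Without (SC), the sign restrictions on the multipliers may exclude some bubbles. The next result takes them into account and gives a criterion at each point. It adds these restrictions to the linear description of $\partial V$ in [2, Proposition 3.2].

**Theorem 4.1.** *Let $(x,q_0)\in\Gamma_K$, with multiplier path $\lambda$. Then $\partial V(x)$ consists exactly of the vectors $q_0+\zeta(0)$, where $\zeta$ is a bubble along $z_x$ on $[0,\infty)$ such that*

$$\lambda(t)+e^{\delta t}\nu(t)\ge0\ \text{ for all }t,\qquad\lim_{t\to\infty}\zeta(t)=0. \tag{17}$$

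*Thus $V$ is differentiable at $x$ if and only if no nonzero bubble satisfies (17).*

**Proof.** By Lemma 2.1, two supergradients generate bounded solutions $q,\tilde q$ of (2) along the same path $z_x$. Then $e^{-\delta t}(\tilde q-q)$ is a bubble satisfying (17).

Conversely, under (17) the pair $(q+e^{\delta t}\zeta,\ \lambda+e^{\delta t}\nu)$ satisfies (2). Apply (6) to it, with an optimal path from an arbitrary $y_0\in\mathcal D$, and let $T\to\infty$. Since $\xi$ is bounded, we obtain $V(y_0)-V(x)\le(q_0+\zeta(0))\cdot(y_0-x)$. □

## 5. Examples

### 5.1. Multisector growth with irreversible investment

Let $0\in X\subset\mathbb R^n_+$, and let $v_j=\dot x_j+\tau_jx_j$ be gross investment in good $j$. The goods are partitioned into sectors $J_s$, and the constraints are

$$v_j\ge0\quad\text{for all }j,\qquad c_s(v)\le F_s(x)\quad\text{for all }s.$$

The requirement $c_s$ is convex, depends only on $(v_j)_{j\in J_s}$, and satisfies $c_s(0)=0$. The capacity $F_s$ is concave, nondecreasing, nonnegative, and positive on $\operatorname{int}X$. It may depend on all stocks. Any number of constraints may bind together.

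**Proposition 5.1.** *Under the maintained assumptions, this technology has $\mu\le0$. Hence $V$ is $C^{1,1}$ at $K$ for every $\delta>0$.*

**Proof.** Follow an optimal path in $K$. When capacity $s$ binds, convexity of $c_s$ and concavity of $F_s$ give

$$Dc_s(v)\cdot v\ge c_s(v)=F_s(x)\ge DF_s(x)\cdot x,$$

and $F_s(x)$ is bounded away from zero. Define a linear system $\dot\xi=M(t)\xi$ as follows. For $j\in J_s$, set

$$\dot\xi_j=-\tau_j\xi_j+v_j\,\frac{DF_s(x)\cdot\xi}{Dc_s(v)\cdot v}$$

if capacity $s$ binds, and omit the last term otherwise. Its solutions satisfy $Dg^i(z)h=0$ for every binding constraint. By (8), $\zeta\cdot\xi$ is constant for every bubble.

The off-diagonal entries of $M$ are nonnegative, and $M(t)x(t)\le\dot x(t)$. By the comparison principle for such systems, the inequalities $|\xi_j|\le Lx_j$ for all $j$ persist once they hold at $t=0$. The coordinates of $x$ are bounded above and away from zero on $K$, so $|\xi(T)|\le C|\xi(0)|$. Taking $\xi(0)=\zeta(0)$ gives $|\zeta(0)|\le C|\zeta(T)|$. □

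### 5.2. A Leontief economy with two shared capacities

Now let each investment good use both capacities. Take $X=\{x\in\mathbb R^2_+:x_1+x_2\le3\}$ and $v=\dot x+x/2$. With $\mathbf 1=(1,1)$, the constraints and the objective are

$$v\ge0,\qquad Bv\le x+\tfrac12\mathbf 1,\qquad B=\begin{pmatrix}2&1\\1&2\end{pmatrix},$$

$$\ell=\sum_{j=1}^2\Big(3x_j-\tfrac12x_j^2-\tfrac12v_j^2\Big).$$

Zero investment is always feasible, so $\mathcal D=X$. Let $x^*=\mathbf 1$, $K=\{x^*\}$ and $\mathbf e=(1,-1)$.

**Proposition 5.2.** *For $0<\delta<7/2$, the point $x^*$ is an optimal stationary point, all our assumptions hold, including (SC) and (ND), and $\mu=1/2$. Moreover:*

*(a) For $\delta\le1/2$, $V$ has a kink at $x^*$.*

*(b) For $1/2<\delta\le1$, $V$ is differentiable at $x^*$, is not $C^{1,1}$ there, and the supremum of its Hölder exponents is $2\delta-1$.*

*(c) For $\delta>1$, $V$ is twice differentiable at $x^*$.*

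*(d) For $\delta<1/2$, there is $T$ such that every optimal path starting near $x^*$ lies on a kink of $V$ at all times $t\ge T$.*

**Proof.** At $x^*$ the feasible investments form a quadrilateral with two independent binding constraints at each vertex. So all points over $x^*$ are regular.

At $v=\frac12\mathbf 1$ both capacities bind, with $D_1g_\sigma=I-B/2$ and $D_2g_\sigma=-B$. Equations (2) become

$$q=v+B\lambda,\qquad\delta q-\dot q=3\cdot\mathbf 1-x-\tfrac12v+(I-B/2)\lambda.$$

They have the constant solution

$$q^*=\frac{11}{6\delta+1}\mathbf 1,\qquad\lambda^*=\lambda_0\mathbf 1,\qquad\lambda_0=\frac{7-2\delta}{12\delta+2}>0.$$

By (6), the constant path is optimal and $q^*\in\partial V(x^*)$. The pencil (16) is $I-(\rho+\frac12)B$, with roots $-1/6$ and $1/2$. Corollary 3.1 and Theorems 3.1–3.3 give (a)–(c).

The kink can also be seen directly. The bubble multipliers are $\nu=se^{-t/2}\mathbf e+s'e^{t/6}\mathbf 1$, with $\zeta=B\nu$. For $\delta\le1/2$, Theorem 4.1 gives

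$$\partial V(x^*)=\{q^*+s\mathbf e:\ |s|\le\lambda_0\}. \tag{18}$$

For (d), note that near $(x^*,q^*)$ both multipliers are positive. The deviations from this point satisfy

$$\dot\xi=M\xi,\qquad\dot\eta=(\delta I-M)\eta+(I+B^{-2})\xi,\qquad M=B^{-1}-\tfrac12I.$$

The stable subspace is a plane. It is spanned by $(0,\mathbf e)$, with eigenvalue $\delta-\frac12$, and by a vector whose $\xi$-component is $\mathbf 1$, with eigenvalue $-\frac16$.

Let $U$ be a small forward invariant open neighborhood of $(x^*,q^*)$ in this affine plane. By (6), $U\subset\Gamma$. The map $(x,q)\mapsto x-q$ is injective and continuous on $\Gamma$ (see the Appendix), so it maps the two-dimensional set $U$ onto an open set. Hence $U$ is relatively open in $\Gamma$. Each point of $U$ lies on a segment of $\Gamma$ in the direction $(0,\mathbf e)$, and so projects to a kink.

The flow contracts the segment (18) to $q^*$, and therefore carries it into $U$ by some time $T$. By Lemma 2.1(a), continuity of the flow and upper semicontinuity of $\partial V$, the same holds for $\{x\}\times\partial V(x)$ when $x$ is near $x^*$. □

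**Remark 5.1.** For $\delta<1/2$ the stationary solution of (2) is nondegenerate. So the kink survives small changes in $B$, in the depreciation rates, and in $\ell$ in the $C^2$ norm.

**Remark 5.2.** In the notation of [2], $G=M$ and $D_1\ell+GD_2\ell=\frac{11}{6}\mathbf 1$ at $x^*$. The hypotheses of [2, Corollary 3.2] therefore hold, but its conclusion fails for $\delta\le1/2$. Its proof deduces decay of $e^{(G-\delta I)t}$ from the behavior of one positive vector, which does not control the direction $\mathbf e$.

Since $V$ is differentiable almost everywhere, part (d) also shows that differentiability need not persist along an optimal path. The map from $\partial V(x(0))$ to $\partial V(x(T))$ in [2, Remark 3.2] is injective, but it need not be onto.

**Remark 5.3.** Condition (SC) cannot be omitted from Theorem 3.2. Replace the coefficient $3$ in $\ell$ by $\frac54+\frac\delta2$. Then $x^*$ remains optimal and $\mu=1/2$, but $\lambda^*=0$. By Theorem 4.1, $V$ is differentiable at $x^*$ for every $\delta$.

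## 6. Concluding remarks

Under our regularity conditions, an asymptotic restriction is needed for the envelope theorem only when several constraints bind together in the long run. Under (SC) the exact restriction is $\delta>\mu$, and the same exponent measures the smoothness of the gradient. Differentiability then improves itself: if $V$ has no kink in $K$, its gradient is Hölder there.

The Leontief example shows why almost everywhere differentiability is no substitute. From an open set of initial states, optimal paths spend all but a bounded time at points where the marginal value of capital is undefined.

We have not determined whether the limiting exponent $\delta/\mu-1$ is attained in the intermediate regime. When (SC) fails, Theorems 3.1 and 4.1 remain valid, but $\mu$ no longer determines the order of smoothness. Paths that reach the boundary of the domain are outside our analysis.

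## Appendix

We use two classical results.

- **Robinson [17, Theorems 2.1 and 4.1].** Consider a parametric maximization problem with $C^2$ data. Suppose that at a Kuhn–Tucker pair the binding gradients are independent and the Hessian of the Lagrangian is negative definite. Then the pair extends to a locally unique Lipschitz function of the parameters.
- **Minty [18].** For a proper upper semicontinuous concave function $V$, the map $\pi(x,q)=x-q$ is a homeomorphism of $\Gamma$ onto $\mathbb R^n$.

**Proof of Lemma 2.1.** Robinson's theorem applies at each point of $\Gamma_K$. By concavity, the local Kuhn–Tucker solutions are the unique global maximizers, and their multipliers are unique by independence. So they fit together on a neighborhood $O$ of $\Gamma_K$. After shrinking $O$ they are Lipschitz, and $(x,u(x,q))$ is regular. Under strict complementarity they are $C^1$ by the implicit function theorem. Let $\Psi_t$ be the local flow of (2).

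*Backward invariance.* Suppose a solution in $O$ on $[0,T]$ has $q(T)\in\partial V(x(T))$. Set

$$J=\int_0^Te^{-\delta t}\ell(z)\,dt+e^{-\delta T}V(x(T))\le V(x(0)).$$

For any optimal path $y$, identity (6) and the supergradient inequality at time $T$ give

$$V(y(0))\le J+q(0)\cdot(y(0)-x(0))-\int_0^Te^{-\delta t}\Delta\,dt.$$

It follows that $q(0)\in\partial V(x(0))$ and $J=V(x(0))$. The same argument applies from any starting time in $[0,T]$.

If $y(0)=x(0)$, then $\Delta=0$ a.e. By (2), as a function of $w=(y,u)\in\Omega$, the nonnegative quantity $\Delta$ equals $-\ell(y,u)-q\cdot u$ plus terms independent of $u$. So $\dot y=u(y,q(t))$ as long as $(y,q(t))\in O$. The path $x$ solves the same Lipschitz equation. Hence $y=x$ on $[0,T]$.

*Forward invariance.* Let $p\in\Gamma\cap O$, and let $\mathbb B$ be a small closed ball centered at $\pi(p)$. For small $t>0$, the map $F=\pi\circ\Psi_{-t}\circ\pi^{-1}$ is continuous on $\mathbb B$ and moves each point by less than the radius. Brouwer's theorem, applied to $b\mapsto\pi(p)+b-F(b)$, gives $b\in\mathbb B$ with $F(b)=\pi(p)$.

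By backward invariance, $\Psi_{-t}(\pi^{-1}(b))\in\Gamma$. Since $\pi$ is injective on $\Gamma$, this point is $p$. So $\Psi_t(p)=\pi^{-1}(b)\in\Gamma$. As $\Gamma$ is closed, (a) follows.

For (b), the $x$-component coincides by (a) with the optimal path provided by (IS). The solution thus stays in the compact set $\Gamma_K\subset O$ and exists for all $t\ge0$. □

**Proof of Lemma 3.3.** Choose $T$ with $\sup_Ka(T,\cdot)<e^{\gamma T}$, and fix $x\in K$.

For $\varepsilon\le\varepsilon_0$, define $\varepsilon$-bubbles on $[0,T]$ as in (3), but allowing $\nu_i\ne0$ on the larger index set $\sigma_\varepsilon(t)=\{i:g^i(z_x(t))\le\varepsilon\}$. They form vector spaces of dimension at most $n$, which decrease as $\varepsilon\downarrow0$. The multiplier of an $\varepsilon$-bubble is unique, so the intersection of these spaces is the space of bubbles. Hence, for some $\varepsilon=\varepsilon_x>0$, every $\varepsilon$-bubble is a bubble.

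Let $A(t)$ and $B(t)$ be the matrices $D_1g$ and $D_2g$ at $z_x(t)$, restricted to the rows in $\sigma_\varepsilon(t)$. Put

$$B^+=B^\top(BB^\top)^{-1},\qquad\Pi=I-B^+B,$$

with $B^+A=0$ and $\Pi=I$ when there are no rows. These matrices are bounded and measurable. For any bounded measurable $f$, the solutions of

$$\dot\xi=-B^+A\,\xi+\Pi f \tag{19}$$

satisfy $A\xi+B\dot\xi=0$. Let $R$ be the subspace of endpoints $\xi(T)$ reachable from $\xi(0)=0$.

If $\dot\zeta=(B^+A)^\top\zeta$, then

$$\zeta(T)\cdot\xi(T)=\zeta(0)\cdot\xi(0)+\int_0^T\Pi\zeta\cdot f\,dt. \tag{20}$$

So $\zeta(T)\perp R$ implies $\Pi\zeta=0$ a.e. In that case $\zeta=-B^\top\nu$ for some $\nu$, and $\dot\zeta=-A^\top\nu$. Thus $\zeta$ is an $\varepsilon$-bubble, and therefore a bubble.

Choose $f$, linearly in $\xi_0$, so that the solution of (19) from $\xi_0$ has $\xi(T)\perp R$. Taking $\zeta(T)=\xi(T)$ in (20) gives

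$$|\xi(T)|^2=\zeta(0)\cdot\xi_0\le a(T,x)\,|\xi(T)|\,|\xi_0|.$$

So the linear map $\xi_0\mapsto\xi(T)$ has norm strictly less than $e^{\gamma T}$.

For $x'\in K$ near $x$, keep the same index sets $\sigma_\varepsilon(t)$ and the same $f$, but evaluate $A$ and $B$ at $z_{x'}(t)$. The coefficients of (19) change by a uniformly small amount, so the strict bound persists. Also, $g^i(z_{x'}(t))\le\varepsilon_x/2$ implies $i\in\sigma_\varepsilon(t)$. The lemma therefore holds on a neighborhood of $x$ with constants $\varepsilon_x/2$ and $C_x$. A finite cover of $K$ completes the proof. □
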